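# On the Optimal Width and Depth of ReLU Networks for Editing Strings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Ghafoor and Akutsu constructed constant-depth ReLU networks that receive $d$ edit operations and apply them to a string of length $n$ stored in the weights. Their networks have at least order $nd$ nodes, and they asked whether $o(nd)$ is possible. We study the harder task in which the string is also an input, so that one network must edit every string, even one with real entries. For an absolute constant $c$, all $1\le d\le n$ and every depth $L\ge c$, we prove that the least possible width is $\Omega(n+dn^{1/L})$ and $\mathcal O(n+dn^{c/L})$, whatever the size of the alphabet. The lower bound holds even for a fixed string. Consequently, $\mathcal O(n)$ nodes and constant depth suffice for $n^{1-\varepsilon}$ arbitrary edits, and the least depth that permits linear width is $\Theta(\log n/\log(2n/d))$. The main tool is a network with seven hidden layers and $\mathcal O(n)$ nodes that exactly rotates $n$ real numbers by a variable amount. No constant-depth construction that routes the entries individually can attain this size.

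**INDEX TERMS** ReLU neural network, edit distance, cyclic shift, depth-width tradeoff.

## I. INTRODUCTION

Generative networks are often asked to produce variants of a given object. A basic theoretical question is how many nodes and layers this takes.

The expressive power of networks with rectified linear unit (ReLU) activation has been studied in several ways. Montúfar et al. [4] and Raghu et al. [5] related depth to the number of linear regions. Kumano and Akutsu [6] compared neural networks with random forests and decision diagrams. Dutta et al. [7] showed that linear width and constant depth suffice to approximate the median of random inputs.

For biological sequences, the natural variants arise from substitutions, deletions and insertions. Ghafoor and Akutsu [1] fixed a string $e$ of length $n$ over $\Sigma=\{1,\dots,m\}$ and built a constant-depth network of size $\mathcal O(\max(nd,md))$ that applies up to $d$ such operations to $e$. The operations are the input, so the network generates all strings within edit distance $d$ of $e$. They posed the problem of reducing the size to $o(nd)$. Their later networks have size $\mathcal O(n^3)$ for trees [2] and $\mathcal O(n^2d)$ for graphs [3]. We know of no published improvement for strings.

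The main obstacle is that an insertion or deletion shifts everything after it. Pippenger and Yao [8] proved that a switching network of depth $L$ realizing all $n$ cyclic shifts needs at least $n^{1+1/L}$ switches. Their argument gives $nd^{1/L}$ for $d$ insertions (Prop. 5). Neural architectures modeled on switching networks use logarithmic depth and order $n\log n$ units [9]. Urban and van der Smagt [10] obtained a linear-size shifter from the Fourier shift theorem, but it needs units that multiply two numbers, which a ReLU network does not have.

We show that ReLU networks avoid this obstacle, and we use this to bound the cost of editing at every depth. Let $W_L(n,d)$ be the least width of a network of depth at most $L$ that receives a string and $d$ edit operations and returns the edited string. Our main result is that, for an absolute constant $c$,

$$
\max\Big(n,\ \tfrac1{72}\,d\,n^{1/L}\Big)\ \le\ W_L(n,d)\ \le\ c\,\big(n+d\,n^{c/L}\big) \tag{1}
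$$

whenever $n,m\ge2$, $1\le d\le n$ and $L\ge c$. For example, applying $n^{0.99}$ edits to an arbitrary input string takes constant depth and only a constant factor more nodes than copying the string. Fixing the string answers the question in [1], with the same number of inputs as there.

Section II constructs the shifter. Section III shows how to read and write many array entries at once. Section IV combines these tools into the editing network, and Section V proves the lower bounds. Section VI concludes. The Appendix contains two auxiliary proofs and a worked example.

## II. $n$-SHIFTING RELU

A ReLU network alternates affine maps with the coordinatewise map $\mathrm{ReLU}(a)=\max(0,a)$, and it ends with an affine map. Its *depth* is the number of hidden layers, its *width* is the size of its largest hidden layer, and its *size* is its number of nodes. As in [1], edges are not counted. All implied constants are absolute unless stated otherwise.

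We use the following devices from [1], [6]. For integers $a,\theta$, a bit $b$, and a real $v$ with $|v|\le C$,

$$
\begin{aligned}
[a\ge\theta]&=\mathrm{ReLU}(a-\theta+1)-\mathrm{ReLU}(a-\theta),\\
\delta(a,\theta)&=[a\ge\theta]-[a\ge\theta+1],\\
bv&=\mathrm{ReLU}\big(v-C(1-b)\big)-\mathrm{ReLU}\big(-v-C(1-b)\big).
\end{aligned} \tag{2}
$$

Thus an integer comparison, a Boolean operation, or a multiplication by a bit takes $\mathcal O(1)$ nodes in one layer. The same is true of clamping a number to an interval, and of carrying it through a layer as $\mathrm{ReLU}(v)-\mathrm{ReLU}(-v)$. A fixed affine map takes no nodes, because it can be merged with the next affine map. All our inputs range over known bounded sets, so a suitable $C$ always exists. These bounds affect the weights but not the width or depth.

The Fourier transform turns a cyclic shift into multiplication by roots of unity, which Eq. (2) does not provide. For translations in characteristic two, however, the multipliers are just signs. We will express every cyclic shift by six rounds of such translations.

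Let $q=2^h$ with $h\ge1$. Identify the additive group of the field $\mathbb F_q$ with $\mathbb F_2^h$, and let $\langle\cdot,\cdot\rangle$ be the inner product modulo 2.

**Proposition 1:** *Given the values of a function $f:\mathbb F_q\to[0,m]$ and the bits $\langle w,a\rangle$, $w\in\mathbb F_q$, of an element $a\in\mathbb F_q$, one hidden layer with $\mathcal O(q)$ nodes computes $f(u+a)$ for all $u\in\mathbb F_q$.*

*Proof:* The Walsh–Hadamard transform $\hat f(w)=\sum_u(-1)^{\langle w,u\rangle}f(u)$ is a fixed linear map, and its inversion formula gives

$$
f(u+a)=\frac1q\sum_w(-1)^{\langle w,u\rangle}\big(1-2\langle w,a\rangle\big)\hat f(w).
$$

The only nonlinear operations are the $q$ products of a bit $\langle w,a\rangle$ with $\hat f(w)$. Apply Eq. (2) with $C=qm$. □

The next proof uses the classical factorization into three shears, familiar from raster rotation [11]. Powers of a primitive element were used to connect cyclic shifts with Hadamard matrices by Cohn and Lempel [12]. To *rotate* an array by $s$ means to replace entry $t$ by entry $t+s$, with indices taken modulo the length.

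**Proposition 2:** *Given $q-1$ arrays in $[0,m]^{q-1}$ and the bits $\delta(s,0),\dots,\delta(s,n-1)$ of an integer $0\le s<n$, three hidden layers of width $\mathcal O(q^2+n)$ rotate every array by $s$.*

*Proof:* Let $g$ generate the multiplicative group of $\mathbb F_q$. For $r,t$ modulo $q-1$, store entry $t$ of array $r$ as $Z(g^t,g^{r-t})$. Put $Z(u,v)=0$ when $uv=0$. This defines a table on $\mathbb F_q^2$. Consider the operations

$$
(X_aZ)(u,v)=Z(u+av,\,v),\qquad (Y_aZ)(u,v)=Z(u,\,v+au).
$$

Each consists of $q$ translations of the kind in Prop. 1. When $a=g^{s}$ or $a=g^{-s}$, every bit required there is a fixed function $\beta(s)$. It is therefore available as the linear expression $\sum_t\beta(t)\delta(s,t)$. So each operation takes one layer of width $\mathcal O(q^2+n)$, including the nodes that carry the bits $\delta(s,t)$.

In characteristic two, for $a\ne0$,

$$
\begin{aligned}
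(X_aY_{1/a}X_aZ)(u,v)&=(Y_{1/a}X_aZ)(u+av,\ v)\\
&=(X_aZ)(u+av,\ u/a)\\
&=Z(av,\ u/a).
\end{aligned} \tag{3}
$$

Take $a=g^s$. At the fixed location $(g^{r-t},g^t)$, the resulting table holds $Z(g^{t+s},g^{r-t-s})$. This is entry $t+s$ of array $r$. □

An *$n$-shifting ReLU* is a ReLU network that receives $z\in[0,m]^n$ and an integer $0\le s<n$, and returns $z$ rotated by $s$.

**Theorem 1:** *For every $n$ there is an $n$-shifting ReLU of depth 7 and size $\mathcal O(n)$.*

*Proof:* Let $q\ge2$ be the least power of two with $Q=(q-1)(2q-1)\ge2n$. Then $Q$ and $q^2$ are $\mathcal O(n)$. It suffices to rotate the array $(z,z,0,\dots,0)$ of length $Q$ by $s$ and keep the first $n$ entries.

Since $q-1$ and $2q-1$ are coprime, the map $i\mapsto(i\bmod(q-1),\ i\bmod(2q-1))$ arranges this array as a matrix. Rotating the array by $s$ amounts to rotating every row by $s$ and then every column by $s$.

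The first hidden layer computes the bits $\delta(s,t)$. The next three rotate the $q-1$ rows, by Prop. 2 over $\mathbb F_{2q}$. The last three rotate the $2q-1\le3(q-1)$ columns, by three parallel copies of Prop. 2 over $\mathbb F_q$. Unused arrays are set to zero. Every layer has width $\mathcal O(n)$. □

**Example 1:** Let $q=4$, so that $g^2=g+1$, and let $s=1$. Output entry 0 of array 0 is read at location $(1,1)$. Eq. (3) traces this location back through $(g^2,1)$ and $(g^2,g^2)$ to $(g,g^2)=(g,g^{-1})$. That is where input entry 1 of array 0 was stored.

## III. $M$-READING AND $M$-WRITING RELU

Comparing $M$ addresses with all $N$ positions of an array takes $MN$ nodes. In this section we replace this product by a sum. Throughout, an integer $R\ge2$ trades width against depth.

We need two auxiliary facts, both proved in the Appendix. The first adapts the standard method of table lookup by sorting [16].

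**Proposition 3:** *Each of the following tasks can be performed with width $\mathcal O(MR)$ and depth $\mathcal O(1+\log_RM)$.*

*(i) Given at most $M$ pairs $(k_j,v_j)$ of an integer key and a real value, and at most $M$ intervals with integer endpoints, return for each interval the sum of the values whose keys lie in it.*

*(ii) Given at most $M$ pairs $(k_j,b_j)$ of an integer key and a bit, reset $b_j$ to 0 whenever some $j'<j$ has $k_{j'}=k_j$ and $b_{j'}=1$.*

The second is a unique-neighbor property of random bipartite graphs, of the kind used for expander codes [17]. Suppose that each position $i$ is assigned a set $\Gamma(i)$ of *cells*. For a set $S$ of positions, a cell is *private* to $i\in S$ if it lies in $\Gamma(i)$ and in no other $\Gamma(i')$ with $i'\in S$.

**Proposition 4:** *For a real $K$ with $1\le K\le N$, there are subsets $\Gamma(0),\dots,\Gamma(N-1)$ of a set of $\lceil100R^2\sqrt{NK}\rceil$ cells with the following property. In every set $S$ of at most $K$ positions, at most $|S|/R$ positions have no private cell.*

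An *$M$-reading ReLU* receives an array $z=(z_0,\dots,z_{N-1})\in[0,m]^N$ and integer addresses $a_1,\dots,a_M$. It returns $z_{a_1},\dots,z_{a_M}$, where an address outside the array yields 0.

An *$M$-writing ReLU* also receives values $v_1,\dots,v_M\in[0,m]$, and returns the array with each $z_{a_j}$ replaced by $v_j$. It ignores addresses outside the array and uses only the first occurrence of a repeated address.

**Theorem 2:** *There are $M$-reading and $M$-writing ReLUs of width $\mathcal O(N+MR^7)$ and depth $\mathcal O(1+\log_R(N+M))$.*

The proof hashes the relevant entries into a list short enough for Prop. 3. Dutta et al. [7] also use hashing inside a ReLU network, for vectors sparse enough that a single hash function has no collisions. Here collisions are removed over several rounds.

*Proof:* Pad the array with zeros so that $R$ divides $N$ and $N\ge MR^7$. It now suffices to achieve width $\mathcal O(N)$ and depth $\mathcal O(\log_RN)$. Within these bounds we may apply Prop. 3 a constant number of times to lists of length $\mathcal O(N/R)$.

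(i) *Marking.* Divide the array into $N/R$ blocks of length $R$, and count the addresses in each block by Prop. 3(i). This gives the indicator vector of the union $S_0$ of the blocks that contain an address. Note that $|S_0|\le MR\le N/R^6$.

(ii) *Hashing.* Put $K_t=N/R^{6+t}$, and let $T$ be the least $t$ with $K_t<1$. For $0\le t<T$, take $\Gamma_t$ from Prop. 4 with $K=K_t$, using disjoint sets of cells for different $t$. The total number of cells is

$$
\sum_{t<T}\big\lceil100NR^{-1-t/2}\big\rceil=\mathcal O(N/R),
$$

because the terms exceed 1 before rounding and decrease geometrically.

Let $S_{t+1}$ consist of the positions of $S_t$ that have no private cell under $\Gamma_t$. By induction $|S_t|\le K_t$, so $S_T$ is empty.

Round $t$ starts from the indicator vector $\sigma$ of $S_t$. For each cell $u$ of that round, it computes

$$
b_u=\delta\Big(\sum_{i:\,u\in\Gamma_t(i)}\sigma_i,\ 1\Big),\qquad
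k_u=\sum_{i:\,u\in\Gamma_t(i)}i\,\sigma_i,\qquad
w_u=\sum_{i:\,u\in\Gamma_t(i)}\sigma_iz_i. \tag{4}
$$

The indicator vector of $S_{t+1}$ has entries $\sigma_i\,\delta\big(\sum_{u\in\Gamma_t(i)}b_u,\,0\big)$. All the sums are fixed linear maps, so a round takes $\mathcal O(1)$ layers of width $\mathcal O(N)$. We carry forward the inputs, all triples $(b_u,k_u,w_u)$, and one counter per position, whose final value is $r_i=|\{t:i\in S_t\}|$.

If $b_u=1$, then $u$ is private to position $k_u$ in its round, and $w_u=z_{k_u}$. Every position of $S_0$ has such a cell in some round. Apply Prop. 3(ii) to the list of all cells. Afterwards, each $i\in S_0$ has exactly one cell $u$ with $b_u=1$ and $k_u=i$.

(iii) *Reading.* Use Prop. 3(i) to compute $\sum_{u:\,k_u=a_j}b_uw_u$ for each $j$. This equals $z_{a_j}$ for an address in the array, and 0 for any other address.

(iv) *Writing.* By Prop. 3(ii), replace each repetition of an earlier address by $-1$. Using step (iii) and Prop. 3(i), compute for every cell

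$$
\eta_u=b_u\sum_{j:\,a_j=k_u}(v_j-z_{a_j}).
$$

Then, for $t=0,\dots,T-1$ in turn, add to every entry $i$ of the array the quantity

$$
[r_i\ge t+1]\sum_{u\in\Gamma_t(i)}\eta_u. \tag{5}
$$

The sets $S_t$ are nested, so the first factor is 1 exactly when $i\in S_t$. In that case, any $u\in\Gamma_t(i)$ with $b_u=1$ has $k_u=i$. Hence each $i\in S_0$ receives the correction from its own cell exactly once and receives nothing else. Positions outside $S_0$ are unchanged. This is the required array, and Eq. (5) takes $\mathcal O(T)$ layers of width $\mathcal O(N)$ in total. Finally, $T\le\log_RN$. □

## IV. $E_d$-EDITING RELU

Let $e=(e_0,\dots,e_{n-1})\in[0,m]^n$, and put $e_p=0$ for all other integers $p$. A *script* $x$ is a list of $d$ instructions $(\tau_j,p_j,c_j)$, $1\le j\le d$. The type $\tau_j\in\{0,1,2,3\}$ means idle, substitution, deletion or insertion, respectively. The position is $p_j\in\{0,\dots,n\}$ and the symbol is $c_j\in[0,m]$. Positions may repeat and need not be sorted.

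To execute the script, do the following for $p=0,1,2,\dots$ in turn.

1. Write the symbols of the insertions with position $p$, in their order in the script.
2. If $p<n$ and some substitution or deletion has position $p$, execute the first such instruction: a substitution writes its symbol, and a deletion writes nothing. Otherwise write $e_p$.

Let $x(e)$ consist of the first $n+d$ symbols written. It is the edited string followed by zeros. When $e$ and the symbols $c_j$ are over $\Sigma$, the edited string is within edit distance $d$ of $e$. Conversely, every string within that distance arises from the script read off an optimal alignment.

An *$E_d$-editing ReLU* is a ReLU network with $n+3d$ inputs that maps $(e,x)$ to $x(e)$ for every $e$ and every script $x$.

**Theorem 3:** *For $1\le d\le n$ and $2\le R\le n$, there is an $E_d$-editing ReLU of width $\mathcal O(n+dR^8)$ and depth $\mathcal O(\log_Rn)$. Its weights and biases are dyadic rationals with $\mathcal O(\log(nm))$ bits.*

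*Proof:* We first compute how far each symbol has to move. We then move blocks of decreasing length with Theorem 1. This fails only where the edits are dense, and Theorem 2 repairs those places.

(i) *Displacements.* By Eq. (2) and Prop. 3(ii), compute bits $U_j,D_j,I_j$ stating that instruction $j$ is executed as a substitution, a deletion or an insertion, respectively. Put

$$
\kappa_j=(d+2)p_j+jI_j+(d+1)(1-I_j).
$$

The executed instructions have distinct keys $\kappa_j$ and are executed in increasing order of these keys. The number of symbols written before an executed instruction $j$ is therefore

$$
o_j=p_j+\sum_{k:\,\kappa_k<\kappa_j}(I_k-D_k), \tag{6}
$$

which lies in $\{0,\dots,n+d-1\}$. Compute Eq. (6) for all $j$ by Prop. 3(i). Call the numbers $o_j$ with $I_j+D_j=1$ the *breakpoints*, counted with multiplicity, and define

$$
s(i)=\sum_{j:\,o_j\le i}(D_j-I_j). \tag{7}
$$

Then $y=x(e)$ satisfies

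$$
y_i=\begin{cases}c_j&\text{if }i=o_j\text{ and }I_j+U_j=1\text{ for some }j,\\ e_{i+s(i)}&\text{otherwise.}\end{cases} \tag{8}
$$

The first case is the definition of $o_j$. In the second case, $y_i$ is a copy of some $e_p$. The instructions executed before this copy is written are exactly the executed instructions with $o_j\le i$. Counting the symbols written earlier gives $i=p-s(i)$, as claimed.

(ii) *Blocks.* Let $h\ge1$ be least with $R^h\ge d$, and let $N$ be the least multiple of $R^h$ with $N\ge n+d$. Since $R^h\le dR$, we have $N=\mathcal O(n+dR)$. For $1\le\ell\le h$, divide $\{0,\dots,N-1\}$ into consecutive *level-$\ell$ blocks* of length $R^\ell$. These partitions are nested, and they have at most $2N/R$ blocks in total.

A level-$\ell$ block is *heavy* if it contains at least $R^{\ell-1}$ breakpoints. A level-1 block is *bad* if it is contained in a heavy block, possibly itself.

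There are at most $d$ bad blocks. Indeed, the heavy blocks that are maximal under inclusion are disjoint, and the length of each is at most $R$ times its number of breakpoints. Together they cover at most $dR$ positions. (This is the usual Calderón–Zygmund stopping argument.)

By Prop. 3(i), compute for every block its number of breakpoints and the value of $s$ at its first position. This takes width $\mathcal O(N+dR)$. Two layers of comparisons then identify the heavy blocks and the bad blocks.

(iii) *Shifting.* The *window* of a block with first position $a$ and length $B$ is the array

$$
\big(e_{a+s(a)+t}\big)_{-B\le t<2B}.
$$

Working from level $h$ down to level 1, we compute an array in $[0,m]^{3B}$ for every block. We show by induction that this array equals the window whenever no strictly larger block containing the block is heavy.

At level $h$ we have $|s(a)|\le d\le B$. Take the $5B$ entries $e_{a-2B},\dots,e_{a+3B-1}$, rotate them by $B+s(a)\in[0,2B]$, and keep the first $3B$. The result is the window.

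Now consider a block at a lower level, with first position $a'$ and length $B'$. Its parent, the block one level higher that contains it, has first position $a$ and length $B=RB'$. From the parent's array, indexed by $-B\le t<2B$, take the $5B'$ entries with

$$
a'-a-2B'\ \le\ t\ <\ a'-a+3B'. \tag{9}
$$

These entries exist because $0\le a'-a\le B-B'$ and $B\ge2B'$. Their indices do not depend on the input. Rotate them by $B'+s(a')-s(a)$, clamped to $[0,2B']$, and keep the first $3B'$.

Suppose that no strictly larger block containing this block is heavy. Then the parent's array is its window, and $|s(a')-s(a)|<B'$ by Eq. (7), so clamping has no effect. The entries kept are consecutive entries of $e$, starting at index

$$
a+s(a)+(a'-a-2B')+\big(B'+s(a')-s(a)\big)=a'+s(a')-B'.
$$

They form the required window, which completes the induction.

By Theorem 1, a block of length $B$ uses $\mathcal O(B)$ nodes. Each level therefore takes $\mathcal O(1)$ layers of width $\mathcal O(N)$.

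Concatenate the middle thirds of the level-1 arrays to obtain $z\in[0,m]^N$. A level-1 block that is not bad has the correct window. It also contains no breakpoint, so $s$ is constant on it. Hence $z_i=e_{i+s(i)}$ outside the bad blocks.

(iv) *Repairing.* For $0\le t<N/R$, let $\beta_t$ indicate that the level-1 block starting at $tR$ is bad, and put $\rho_t=\beta_0+\dots+\beta_t$. Use Prop. 3(i) to compute

$$
f_j=\sum_{t:\,\rho_t=j}tR\,\beta_t,\qquad 1\le j\le d.
$$

This is the first position of the $j$th bad block, or 0 if there are fewer than $j$ bad blocks. So the list of the $dR$ positions $f_j+r$, $0\le r<R$, covers all bad blocks.

For every $i$ in this list, compute $s(i)$ by Prop. 3(i). Then use Theorem 2 with $M=dR$ to read the values $e_{i+s(i)}$ and write them at the corresponding positions $i$ of $z$. Superfluous and repeated positions do no harm, since they also receive correct values. Now $z_i=e_{i+s(i)}$ for all $0\le i<N$.

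(v) *New symbols.* Use Theorem 2 once more to write each $c_j$ at address $o_j$ if $I_j+U_j=1$, and at the ignored address $-1$ otherwise. By Eq. (8), the first $n+d$ entries of the result are $x(e)$.

The network consists of $h=\mathcal O(\log_Rn)$ levels of shifters and a constant number of applications of Prop. 3 and Theorem 2. At any time it carries $\mathcal O(N+dR)$ further numbers. This gives the stated width and depth. All intermediate values and all coefficients are bounded by a fixed polynomial in $n$ and $m$. The only divisions are those by powers of two in Prop. 1, which gives the bound on the bit length. □

Example 2 in the Appendix follows these steps on a short string.

The $E_d$-generative ReLU of [1] has a fixed string $e\in\Sigma^n$ and $5d$ inputs in $[0,1)$, which are multiples of a sufficiently small number $\Delta$. It must output every string within edit distance $d$ of $e$, up to trailing padding.

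**Corollary 1:** *For every fixed $0<\varepsilon<1$ and all $1\le d\le n$, there are $E_d$-editing and $E_d$-generative ReLUs of depth $\mathcal O(1/\varepsilon)$ and size $\mathcal O_\varepsilon(n+d^{1+\varepsilon})$, independently of $m$.*

*Proof:* We may assume $n\ge2$. Theorem 3 with $R=\lceil n^{\varepsilon/16}\rceil$ gives depth $\mathcal O(1/\varepsilon)$ and width $\mathcal O(n+dn^{\varepsilon/2})$. The term $dn^{\varepsilon/2}$ is at most $n$ if $d\le\sqrt n$, and at most $d^{1+\varepsilon}$ otherwise.

For the generative network, move $e$ into the biases and take $\Delta\le1/(n+m+3)$. Multiply $3d$ of the inputs by $1/\Delta$, and clamp the resulting integers to $\{0,\dots,3\}$, $\{0,\dots,n\}$ or $\Sigma$, as appropriate. Every input now yields a script over $\Sigma$, and every such script occurs. □

This size is $o(nd)$ whenever $d\to\infty$. For bounded $d$, the output nodes alone rule out $o(nd)$.

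## V. LOWER BOUNDS FOR $E_d$-EDITING RELU

We now show that both terms in Eq. (1) are necessary, even for substitutions in a fixed string. The proof combines the counting of activation patterns [5] with a parity argument of the kind used for mixed-integer formulations [18].

**Theorem 4:** *Let $m\ge2$, $1\le d\le n$ and $e\in\Sigma^n$. Suppose that a ReLU network of depth $L\ge1$ and width $W$ outputs $x(e)$ for every script $x$ over $\Sigma$ consisting of substitutions and idle instructions. Its weights may be arbitrary real numbers depending on $e$. Then $W\ge\max(n,\ dn^{1/L}/72)$.*

*Proof:* The string $e$ and its single substitutions span an affine space of dimension $n$. The output is an affine function of the last hidden layer, so $W\ge n$.

Choose $\gamma\in\{1,2\}$ such that $P=\{i:0\le i<n,\ e_i\ne\gamma\}$ has $\nu\ge n/2$ elements. Put $k=\lceil d/2\rceil$, so that $k\le\nu$. Fix all inputs except $k$ positions $p=(p_1,\dots,p_k)$, in such a way that the script substitutes $\gamma$ at these positions and is otherwise idle. The network becomes a function $F$ on $\mathbb R^k$.

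The *pattern* of a point records which hidden nodes have positive input. The points with a given pattern form a convex set on which $F$ is affine. Once the pattern of the earlier layers is fixed, the inputs to the next layer are at most $W$ affine functions on $\mathbb R^k$. By the standard bound for hyperplane arrangements, they have at most $\sum_{i\le k}\binom Wi\le(3W/k)^k$ patterns, where we use $W\ge k$. So the network has at most $(3W/k)^{kL}$ patterns.

Consider tuples $p\in P^k$ with distinct entries. Their number is

$$
\frac{\nu!}{(\nu-k)!}\ \ge\ (\nu!)^{k/\nu}\ \ge\ (\nu/3)^k\ \ge\ (n/6)^k.
$$

We claim that such a tuple is determined by its pattern and the parities of its entries. Suppose that $p$ and $p'$ agree in both. Then $p''=(p+p')/2$ is a tuple of integer positions, and $F(p'')=(F(p)+F(p'))/2$.

Coordinate $i$ of $F(p'')$ must be $e_i$ or $\gamma$. If $i$ occurred in just one of $p$ and $p'$, this coordinate would be $(e_i+\gamma)/2$, which is neither. Thus $p$ and $p'$ list the same set $A$, and $F(p'')=F(p)$. This output differs from $e$ at all $k$ positions of $A$, so $p''$ lists $A$ too. The vectors $p$, $p'$ and their midpoint therefore have the same Euclidean norm, which forces $p=p'$.

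It follows that $2^k(3W/k)^{kL}\ge(n/6)^k$. Hence $W\ge(k/3)(n/12)^{1/L}\ge dn^{1/L}/72$. □

**Theorem 5:** *There is an absolute constant $c$ for which Eq. (1) holds. Moreover, for every sufficiently large constant $A$, all $n,m\ge2$ and all $1\le d\le n$, the least depth of an $E_d$-editing ReLU of width at most $An$ is*

$$
\Theta_A\!\left(\frac{\log n}{\log(2n/d)}\right).
$$

*Proof:* The lower bound in Eq. (1) is Theorem 4. For the upper bound, apply Theorem 3 with $R=\lceil n^{1/k}\rceil\le2n^{1/k}$, where $k$ is a positive integer. The depth is at most $c_1k$ for an absolute constant $c_1$, and the width is $\mathcal O(n+dn^{8/k})$. For $L\ge c_1$, take $k=\lfloor L/c_1\rfloor\ge L/(2c_1)$.

For the second statement, $R=\max(2,\lfloor(n/d)^{1/8}\rfloor)$ gives width $\mathcal O(n)$ and the stated depth. Conversely, width at most $An$ implies $n^{1/L}\le72An/d$ by Theorem 4, so $L\ge\log n/\log(72An/d)$. □

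Finally, we explain why Section II mixes the symbols. A construction that sends each symbol unchanged along its own path can be modeled by a directed graph whose edges are gates. Inserting $s$ symbols at the front requires disjoint paths from each input $i$ to output $i+s$. The following is the argument of Pippenger and Yao [8], restricted to $d+1$ shifts.

**Proposition 5:** *Let $G$ be a directed acyclic graph with sources $u_0,\dots,u_{n-1}$ and sinks $v_0,\dots,v_{n+d-1}$, in which every path has at most $L$ edges. Suppose that for each $s\in\{0,\dots,d\}$ there are vertex-disjoint paths from $u_i$ to $v_{i+s}$, $0\le i<n$. Then $G$ has at least $n(d+1)^{1/L}$ edges.*

*Proof:* Let $\Pi_{i,s}$ be the product of the out-degrees of the non-final vertices on the path from $u_i$ to $v_{i+s}$. A random walk from $u_i$ follows this path with probability $1/\Pi_{i,s}$, so $\sum_s1/\Pi_{i,s}\le1$. Since $t\mapsto t^{-1/L}$ is convex and decreasing, the average of $\Pi_{i,s}^{1/L}$ over $s$ is at least $(d+1)^{1/L}$.

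Each path contains a vertex of out-degree at least $\Pi_{i,s}^{1/L}$. For fixed $s$ these vertices are distinct, so $G$ has at least $\sum_i\Pi_{i,s}^{1/L}$ edges. Average over $s$. □

Thus, at constant depth and for $d=n^\alpha$ with fixed $0<\alpha<1$, every such construction is polynomially larger than the network of Theorem 3.

## VI. CONCLUSION

We have shown that the least width of a depth-$L$ ReLU network that applies $d$ edits to a string of length $n$ is $n+dn^{\Theta(1/L)}$, up to constant factors. A single network attains this bound for all strings, and storing the string in the weights cannot improve its form. The construction rests on an exact shifter of linear size and constant depth. It also answers the question of Ghafoor and Akutsu on size $o(nd)$.

The constant in the exponent remains undetermined. The lower bound concerns networks that receive the edit positions as numbers, as those in [1] do, and it does not cover other encodings of the input. Our bounds count nodes, the affine maps are not sparse, and the sorting networks contribute large constants. It would be interesting to find the corresponding tradeoff for the number of nonzero weights, and to decide whether $n^{1-\varepsilon}$ moves of whole substrings can also be performed in linear size and constant depth.

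## APPENDIX
## PROOFS AND EXAMPLES

*Proof of Proposition 3:* We use the following result of Chvátal [14], which extends that of Ajtai, Komlós and Szemerédi [13] (see also [15, Sec. 1]). For all $R\ge2$, any $M$ keys can be sorted by a fixed network of $\mathcal O(1+\log_RM)$ stages, each of which sorts disjoint groups of at most $R$ keys.

Consider a group of $r\le R$ records, each with $\mathcal O(1)$ real fields, whose keys $k_j$ are distinct integers. Record $j$ has rank $\rho_j=\sum_i[k_j\ge k_i]$. A field $v$ of the $t$th record in sorted order equals $\sum_j\delta(\rho_j,t)v_j$. By Eq. (2), this takes three layers with $\mathcal O(r^2)=\mathcal O(rR)$ nodes. Hence $\mathcal O(M)$ records with distinct integer keys can be sorted within the stated width and depth.

For (i), an interval sum is a difference of two sums of the form $\sum_{j:\,k_j\le q}v_j$. It therefore suffices to compute such sums for $M$ given integers $q_1,\dots,q_M$. Form the records

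$$
\big((2M+1)k_j+j,\ v_j,\ j\big)\qquad\text{and}\qquad\big((2M+1)q_i+M+i,\ 0,\ M+i\big),
$$

where $1\le i,j\le M$. Their first fields are distinct. After sorting by the first field, pair $j$ precedes query $i$ exactly when $k_j\le q_i$. Replace the second fields by their prefix sums, which is a fixed linear map. Sorting by the third field then delivers each answer to a fixed location.

For (ii), apply (i) to the keys $(M+1)k_j+j$ and the values $b_j$. The sum over the interval $[(M+1)k_j,\ (M+1)k_j+j-1]$ counts the indices $j'<j$ with $k_{j'}=k_j$ and $b_{j'}=1$. Keep $b_j$ exactly when this sum is zero. □

*Proof of Proposition 4:* Let $N'=\lceil100R^2\sqrt{NK}\rceil$. For each position $i$, draw $4R$ cells independently and uniformly, and let $\Gamma(i)$ be the set of cells drawn.

Fix a set $S$ of size $s$ with $1\le s\le K$, and reveal its $4Rs$ draws in order. Call a draw a *repeat* if it equals an earlier one. Whatever the earlier draws were, this has probability at most $4Rs/N'$. Using $\binom ab\le(3a/b)^b$, the probability of at least $2s$ repeats is at most

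$$
\binom{4Rs}{2s}\Big(\frac{4Rs}{N'}\Big)^{2s}
\le\Big(\frac{24R^2s}{N'}\Big)^{2s}
\le\Big(\frac{s^2}{16NK}\Big)^{s}
\le\Big(\frac{s}{16N}\Big)^s.
$$

There are at most $(3N/s)^s$ sets of size $s$, and $\sum_{s\ge1}(3/16)^s<1$. So there is an outcome in which every such $S$ has fewer than $2|S|$ repeats. Fix this outcome.

Among the draws of $S$, the number that land on a cell drawn more than once is at most twice the number of repeats, and hence less than $4|S|$. A position without a private cell accounts for $4R$ of these draws. There are therefore fewer than $|S|/R$ such positions. □

**Example 2:** Let $e=(3,2,4,1,5,2,3,1)$ and $d=R=2$. The script deletes position 1 and inserts the symbol 5 before position 6. Eq. (6) gives the breakpoints 1 and 5, so $s(i)=1$ for $1\le i\le4$ and $s(i)=0$ otherwise. Here $h=1$ and $N=10$, and the bad blocks are $\{0,1\}$ and $\{4,5\}$. The arrays in the proof of Theorem 3 are as follows.

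| After step | Array |
|---|---|
| (iii) Shifting | $(3,2,1,5,2,3,3,1,0,0)$ |
| (iv) Repairing | $(3,4,1,5,2,2,3,1,0,0)$ |
| (v) New symbols | $(3,4,1,5,2,5,3,1,0,0)$ |
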